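# The Equality-Free Guarded Fragment over Ordered and Unbounded Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiuk proved that satisfiability for the equality-free Guarded Fragment with $K$ nested equivalence relations is $(K{+}2)$-ExpTime-complete. We extend this theorem in two directions, always without equality. First, at any $\ell$ of the $K$ levels, we let the classes be linearly ordered inside the classes of the next level. Each ordered level costs one exponential: satisfiability is $(K{+}\ell{+}2)$-ExpTime-complete if the top level is unordered, and $(K{+}\ell{+}2)$-NExpTime-complete otherwise. Order destroys the finite model property, but finite satisfiability remains decidable. Second, we remove the bound on the depth. Elements are placed at the nodes of an arbitrary, possibly dense, labelled ordered tree. Formulas may refer to ancestors, order, labels and, outside guards, lowest common ancestors. Satisfiability is still decidable, and it is Ackermann-hard already with three variables. The decidability results also hold for the Triguarded Fragment.

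## 1 Introduction

A chain of equivalence relations $E_1\subseteq\dots\subseteq E_K$ describes data that can be compared at several levels of precision. Two common features of such data are missing from this description. Siblings are often ordered, like the days of a month or the sections of a document. Moreover, the number of levels is often not known in advance, as with directories in a file system. We show that guarded reasoning remains decidable with both features.

**Previous work.** Fiuk [8] proved that the equality-free Guarded Fragment with nested equivalences has the finite model property and a Tower-complete satisfiability problem. For fixed $K$ the problem is $(K{+}2)$-ExpTime-complete, and one exponential easier without constants or with a fixed number of variables. He also showed that equality, or two equivalences that are not nested, cause undecidability. Ordered hierarchies were studied for two-variable logic by Fiuk, Kieroński and Michielini [10].

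### 1.1 Our Contribution

**Guarded fragments.** In the Guarded Fragment GF [1], quantifiers have the form $\exists\bar x\,(\gamma\wedge\psi)$ or $\forall\bar x\,(\gamma\to\psi)$, where the *guard* $\gamma$ is an atom containing $\bar x$ and all free variables of $\psi$. The guard may be omitted if $\psi$ has at most one free variable. In the Triguarded Fragment TGF [14], it may be omitted if $\psi$ has at most two. Constants are allowed. *All logics in our theorems are equality-free.*

**Ordered hierarchies.** Let $K\ge1$ and $O\subseteq\{1,\dots,K\}$. The logics $\mathrm{GF}[K,O]$ and $\mathrm{TGF}[K,O]$ have distinguished binary symbols $E_1,\dots,E_K$, and $<_k$ for $k\in O$. Writing $E_{K+1}$ for the universal relation, we require that:

- $E_1\subseteq\dots\subseteq E_K$ are equivalence relations;
- $<_k$ is contained in $E_{k+1}$, and on each $E_{k+1}$-class it is induced by a strict linear order of the $E_k$-classes.

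These symbols may occur anywhere, including in guards.

**Theorem 1.** *Fix $K$ and $O$, and let $\ell=|O|$.*

1. *If $K\notin O$, satisfiability for $\mathrm{GF}[K,O]$ is $(K{+}\ell{+}2)$-ExpTime-complete.*
2. *If $K\in O$, it is $(K{+}\ell{+}2)$-NExpTime-complete. So is satisfiability for $\mathrm{TGF}[K,O]$, for every $O$.*

*In both items $K{+}\ell{+}2$ becomes $K{+}\ell{+}1$ if there are no constants, or if the number of variables is a fixed $m\ge3$. With $K$ (in unary) and $O$ in the input, the problems are Tower-complete.*

The case $O=\emptyset$ is the main theorem of [8], together with its triguarded variant. The case $\ell=K$ amounts to $K$ nested total preorders, the $k$th being $xE_ky\vee\bigvee_{j\ge k}x<_jy$. Thus GF with $K$ nested total preorders is $(2K{+}2)$-NExpTime-complete.

**Finite satisfiability.** The sentence $\forall x\exists y\;x<_ky$ has only infinite models, so finite satisfiability is a separate problem.

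**Theorem 2.** *Finite satisfiability for $\mathrm{TGF}[K,O]$ is decidable, uniformly in $K$ and $O$. The lower bounds of Theorem 1 also hold for finite satisfiability.*

**Unbounded depth.** An *ordered tree* is a meet-semilattice $(T,\sqsubseteq,\sqcap)$ with a linear order $\preceq$ extending $\sqsubseteq$. The ancestors $\{u\mid u\sqsubseteq v\}$ of each node $v$ must form a $\sqsubseteq$-chain, and its descendants must form a $\preceq$-interval. Trees need not be discrete or well-founded.

Proper descendants $v,v'$ of $u$ lie in the same *cone at $u$* if $u\sqsubset v\sqcap v'$. In a finite tree, the cones at $u$ are the subtrees of its children. Cones may carry labels $1,2,\dots$

In a model of $\mathrm{GF}[\mathrm{Tree}]$ or $\mathrm{TGF}[\mathrm{Tree}]$, every element is placed at a node of some ordered tree. A node may hold any number of elements, including none. The distinguished atoms speak about the nodes of their arguments:

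- $x\sqsubseteq y$ and $x\preceq y$;
- $x\lhd_jy$, meaning that $y$ lies in a cone at $x$ with label $j$;
- $H(x,y,z)$, meaning that $x\sqcap y\sqsubseteq z$.

The ternary symbol $H$ may not be used as a guard.

**Theorem 3.** *Satisfiability for $\mathrm{TGF}[\mathrm{Tree}]$ is decidable. It is Ackermann-hard already for constant-free, three-variable sentences of $\mathrm{GF}[\mathrm{Tree}]$.*

In particular, this logic has no primitive recursive reduction to the logic of [8].

**Method.** The proof in [8] bounds the number of $E_1$-classes in an $E_2$-class. With order, no finite bound exists. We enlarge the hierarchy instead, until it has a finite description. This preserves satisfiability as long as every *pair* of points of the new hierarchy lies in a copy of the old one. The same principle gives a general decidability criterion (Proposition 18).

### 1.2 Overview of Technical Sections

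*Section 2* fixes notation. *Section 3* gives examples and relates the two settings. *Section 4* proves the lower bounds. *Section 5* proves the upper bounds and the decidability results. *Sections 6 and 7* discuss related work and remaining questions.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $[a,b]=\{a,\dots,b\}$. Let $\mathfrak t(0,n)=n$ and $\mathfrak t(d+1,n)=2^{\mathfrak t(d,n)}$. A quantity is *$d$-exponential* in $n$ if it is at most $\mathfrak t(d,p(n))$ for a fixed polynomial $p$.

Let $\mathrm{Ack}_2(r)=2^r$, and let $\mathrm{Ack}_{j+1}(r)$ be the $r$-fold iterate of $\mathrm{Ack}_j$ applied to $1$. The class Ackermann consists of the problems decidable in time $\mathrm{Ack}_n(n)$, where $n$ is a primitive recursive function of the input length. Hardness refers to primitive recursive reductions. See [20] for this class and for Tower.

**Data classes.** A *data class* $\mathcal D$ is the class of models of a first-order sentence, which may use equality and function symbols. Its relation symbols are called *distinguished*, and all other relation symbols are *free*. A model $\mathfrak A$ of a $\mathrm{TGF}[\mathcal D]$-sentence must admit some $\mathfrak D\in\mathcal D$ and a map $v\colon A\to D$ such that
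$$\mathfrak A\models R(\bar a)\iff\mathfrak D\models R(v(\bar a))\qquad\text{for all distinguished }R.$$
Distinguished symbols of arity above two may not be guards. Elements of $\mathfrak D$ are called *points*. By the Löwenheim–Skolem theorem, $\mathfrak A$ and $\mathfrak D$ may be taken countable.

Ordered trees with a given finite set of labels form a data class. For $\mathrm{TGF}[K,O]$ we use the hierarchies in which $E_1$ is the identity, with $v$ the quotient map.

## 3 Application in Access Control

The running example of [8] concerns users, administrators and documents, grouped into departments ($E_1$) and organisations ($E_2$). Suppose that each organisation ranks its departments by clearance. In $\mathrm{GF}[2,\{1\}]$ we can require that access be granted from a higher-ranked department:
$$\forall u,d\;\big(\mathrm{access}(u,d)\to\exists a\,(\mathrm{grant}(a,u)\wedge\mathrm{manages}(a,d)\wedge u<_1a)\big).$$
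Here and below, an unguarded existential quantifier in positive position is tacitly given a fresh predicate as its guard. If units are nested to arbitrary depth, we may replace $u<_1a$ by $H(u,d,a)$. The administrator must then work within the smallest unit containing both the user and the document.

**Hierarchies as trees.** Satisfiability for $\mathrm{TGF}[K,O]$ reduces in polynomial time to satisfiability for $\mathrm{TGF}[\mathrm{Tree}]$. Represent each $E_k$-class by a new element marked $U_k$, and relativise the sentence to unmarked elements. Forbid $x\sqsubset y$ between two $U_k$-elements, and require for all unmarked $x,y$ that
$$\exists z\,\big(U_k(z)\wedge z\sqsubseteq x\wedge(xE_ky\leftrightarrow z\sqsubseteq y)\big).$$
Then $E_k$ is an equivalence on unmarked elements whose classes are $\preceq$-convex. It remains to state the inclusions $E_k\subseteq E_{k+1}$ and to define $<_k$ from $\preceq$.

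## 4 Lower Bounds

A *rule* is the universal closure of $\chi\to\psi$, where $\chi$ is quantifier-free (possibly $\top$) and $\psi$ is built from literals using $\wedge$, $\vee$ and $\exists$. Except for the second counter of Lemma 8, our rules have at most two free variables, and need only three variables once bound variables are reused.

### 4.1 Implementing Large Counters

We use nested counters, as in [8]. The new step is Lemma 7.

Fix $K$ and $O$. Let $E_0$ be the identity, which is not available in formulas, and read $xE_{K+1}y$ as $\top$. The *$k$-outline* of a structure is its quotient by $E_k$, equipped with $E_j$ and $<_j$ for $j\ge k$.

**Definition 4.** Let $k\in[0,K]$ and $M\ge2$. Let $\theta$ be a conjunction of rules. Suppose that every model of $\theta$ comes with a *value* function $\nu\colon A\to[0,M-1]$ that is constant on $E_k$-classes and satisfies
$$Z(a)\Rightarrow\nu(a)=0,\qquad T(a)\Rightarrow\nu(a)=M-1,\qquad S(a,b)\Rightarrow\nu(b)=\nu(a)+1.$$
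A model is *exact* if the converse implications hold inside every $E_{k+1}$-class. We call $\theta$

- a *$k$-counter of length $M$* if every finite $k$-outline with at least two points, with any assignment of values, arises from a finite exact model;
- a *$k$-scale of length $M$* if each $E_{k+1}$-class of each model contains all $M$ values, and every finite $(k{+}1)$-outline arises from a finite exact model.

Below, $E$ abbreviates $E_{k+1}$, and each construction uses fresh auxiliary predicates. We always add the rule
$$\mathit{Lt}(x,y)\to S(x,y)\vee\exists z\,(S(x,z)\wedge\mathit{Lt}(z,y)).$$
By downward induction on $\nu(a)$, $\mathit{Lt}(a,b)$ implies $\nu(a)<\nu(b)$. In an exact model whose $E$-classes contain all values, we satisfy this rule by letting $\mathit{Lt}$ hold of exactly the $E$-related pairs with $\nu(a)<\nu(b)$.

**Lemma 5.** *Given a $k$-scale of length $M$, an alphabet $\Delta$, and finitely many automata $\mathcal A$ over $\Delta\times\Delta$, one can add rules of polynomial size such that:*

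1. *In every model, each $E$-class spells a word in $\Delta^M$, and $R_{\mathcal A}(a,b)$ implies that $\mathcal A$ accepts the pair of words of $a$ and $b$.*
2. *Every finite $(k{+}1)$-outline, with any assignment of words, arises from a finite model in which $R_{\mathcal A}$ holds of exactly the accepted pairs.*

*Proof.* Require each element to satisfy exactly one predicate $P_c$ with $c\in\Delta$, and add
$$xEy\to\mathit{Lt}(x,y)\vee\mathit{Lt}(y,x)\vee\bigvee\nolimits_c(P_c(x)\wedge P_c(y)).$$
Inside a class, the value now determines the letter. For an automaton with initial state $q_0$, add
$$R_{\mathcal A}(x,y)\to\exists x'\big(xEx'\wedge Z(x')\wedge\exists y'(yEy'\wedge Z(y')\wedge\mathit{Run}_{q_0}(x',y'))\big),$$
$$\mathit{Run}_q(x,y)\to\bigvee\nolimits_{(q,(c,c'),q')}\big(P_c(x)\wedge P_{c'}(y)\wedge\mathrm{next}_{q'}(x,y)\big).$$
The disjunction ranges over the transitions from $q$. The formula $\mathrm{next}_{q'}$ is
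$$\exists x'\big(xEx'\wedge S(x,x')\wedge\exists y'(yEy'\wedge S(y,y')\wedge\mathit{Run}_{q'}(x',y'))\big),$$
with the extra disjunct $T(x)$ if $q'$ is final.

Suppose that $\mathit{Run}_q(a,b)$ holds and $\nu(a)=\nu(b)=i$. By downward induction on $i$, the suffixes starting at position $i$ are accepted from $q$. This gives item 1. For item 2, take an exact model and let $\mathit{Run}_q$ hold of precisely such pairs. ∎

**Lemma 6.** *A $k$-counter of length $M$ extends to a $k$-scale of length $M$. For $k<K$, a $k$-scale of length $M$ extends to a $(k{+}1)$-counter of length $2^M$.*

*Proof.* For the first claim, add
$$\exists y\,(xEy\wedge Z(y)),\qquad T(x)\vee\exists y\,(xEy\wedge S(x,y)).\tag{1}$$
To realise a $(k{+}1)$-outline, split each of its points into $M$ points, one per value. For the second claim, read binary words as numbers. Apply Lemma 5 to automata for zero, maximum and successor. ∎

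**Lemma 7.** *If $k\in O$, a $k$-counter of length $h+1$ extends to a $k$-scale of length $2^h+1$.*

*Proof.* Write $<$ for $<_k$, and call the old values *heights*. We force the $E_k$-classes in each $E$-class to follow the marks of a ruler. They are to occupy positions $0,\dots,2^h$. The two ends have height $h$, and an odd multiple of $2^j$ has height $j$. The new value is the position, and the new predicates are $Z',T',S'$.

The formula
$$\mathrm{low}(z,x,y):=(S(z,x)\wedge\mathit{Lt}(z,y))\vee(S(z,y)\wedge\mathit{Lt}(z,x))$$
implies $\nu(z)=\min(\nu(x),\nu(y))-1$. Add the rules
$$\begin{gathered}\exists y\,(xEy\wedge Z'(y)),\qquad Z'(x)\to T(x)\wedge\exists y\,(x<y\wedge T'(y)\wedge T(y)),\\ x<y\to\neg T'(x)\wedge\neg Z'(y),\qquad Z'(x)\vee T'(x)\vee\exists y\,S(x,y),\end{gathered}\tag{2}$$
$$x<y\to(Z'(x)\wedge T'(y))\vee\mathit{Lt}(x,y)\vee\mathit{Lt}(y,x)\vee\exists z\,(x<z<y\wedge\mathit{Lt}(x,z)),\tag{3}$$
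$$x<y\to Z(x)\vee Z(y)\vee\exists z\,(x<z<y\wedge\mathrm{low}(z,x,y)).\tag{4}$$

*Positions.* Consider an $E$-class of any model. By (2), it has a first and a last $E_k$-class. They are distinct, and they are exactly its classes of height $h$. The predicate $Z'$ holds only in the first, and $T'$ only in the last. By (3), between two classes of the same height below $h$ there is a higher class.

We claim that there are $2^{h-j}+1$ classes of height at least $j$, and that any two consecutive ones have minimum height $j$. This holds for $j=h$. Suppose it holds for some $j\ge1$. Between two consecutive such classes, (4) provides a class of height $j-1$, and (3) excludes a second one. So the claim holds for $j-1$. For $j=0$ we obtain $2^h+1$ classes.

*Successor.* Add the rules
$$\begin{aligned}\mathit{Nb}(x,y)\to x<y\wedge\big[&(Z'(x)\wedge T'(y))\\&\vee\exists z\,(z<x\wedge\mathit{Nb}(z,y)\wedge\mathrm{low}(x,z,y))\\&\vee\exists z\,(y<z\wedge\mathit{Nb}(x,z)\wedge\mathrm{low}(y,x,z))\big],\end{aligned}$$
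$$S'(x,y)\to\mathit{Nb}(x,y)\wedge(Z(x)\vee Z(y)).$$
We show that $\mathit{Nb}(a,b)$ forces all classes strictly between $a$ and $b$ to have height below $\mu=\min(\nu(a),\nu(b))$. The proof is by downward induction on $\mu$.

The first disjunct is clear. In the second, with witness $c$, we have $\nu(a)=\mu<h$. By induction, all classes between $c$ and $b$ have height at most $\mu$. The class of $a$ is among them, so by (3) no other has height $\mu$. The third disjunct is symmetric. Hence $S'$ links only adjacent classes.

*Exact models.* Replace each point of a given $(k{+}1)$-outline by a ruler, and take an exact model of the counter. Let $\mathit{Nb}$ link positions $i2^j$ and $(i+1)2^j$ of the same ruler, for all $i$ and $j$. Rules (2)–(4) hold. The rule for $\mathit{Nb}$ holds by its first disjunct if $j=h$. Otherwise it holds by the second if $i$ is odd, and by the third if $i$ is even. Of two adjacent positions one has height $0$, so $S'$ may link all of them. ∎

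**Lemma 8.** *For $r\ge1$ there are $0$-counters of size polynomial in $r$: a constant-free, three-variable one of length $2^r$, and one with constants of length $2^{2^r}$.*

*Proof.* For the first, store a number in $r$ unary predicates. Let $Z,T,S$ imply their quantifier-free definitions.

For the second we use the addressing technique of [14, 8]. With constants $0$ and $1$, an element $a$ stores the bits $B(a,\bar c)$ for $\bar c\in\{0,1\}^r$. We run the automata for zero, maximum and successor as in Lemma 5, keeping the current position in $r$ extra arguments. A run starts with $\mathit{Run}_{q_0}(x,y,0^r)$. For each $i<r$ we add
$$\mathit{Run}_q(x,y,\bar z01^i)\to\bigvee\nolimits_{(q,(b,b'),q')}\big(B^b(x,\bar z01^i)\wedge B^{b'}(y,\bar z01^i)\wedge\mathit{Run}_{q'}(x,y,\bar z10^i)\big),$$
where $B^1=B$ and $B^0=\neg B$. At address $1^r$ we require a matching transition to a final state. Correctness follows as in Lemma 5. In exact models, the constants denote any two distinct elements. ∎

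Start with $r=n+1$, and go up the levels using Lemma 6, and Lemma 7 at ordered levels. If $M>\mathfrak t(d,n)$, then both $2^M$ and $2^{M-1}+1$ exceed $\mathfrak t(d+1,n)$. This gives the following.

**Corollary 9.** *For $k\in[0,K]$, one can construct in time polynomial in $K+n$ a constant-free, three-variable $k$-scale of length greater than $\mathfrak t(d,n)$, where $d=1+k+|O\cap[k]|$. With constants and unboundedly many variables, $d$ increases by one.*

### 4.2 Complexity Lower Bound

We treat the constant-free, three-variable case of Theorem 1. The last sentence of Corollary 9 then gives the general case. Positive instances will have finite models, so the lower bounds of Theorem 2 follow too.

**Deterministic bound.** Let $K\notin O$. Take a $(K{-}1)$-scale of length $M>\mathfrak t(K+\ell,n)$. All its rules are guarded.

Consider an alternating machine that works in space $\mathfrak t(K+\ell,n)$, has two transition functions, and halts on all branches. By Lemma 5, each $E_K$-class spells a word of length $M$, which we read as a configuration. Automata of polynomial size recognise the initial, accepting, existential and universal configurations, and the two transition relations. Let $\mathit{Init},\mathit{Fin},\mathit{Ex},\mathit{Un},R_1,R_2$ be the corresponding predicates. Put $\delta_i(x):=\exists y\,(R_i(x,y)\wedge F(y))$, and add
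$$\exists x\,(\mathit{Init}(x)\wedge F(x)),\qquad F(x)\to\mathit{Fin}(x)\vee(\mathit{Ex}(x)\wedge(\delta_1\vee\delta_2))\vee(\mathit{Un}(x)\wedge\delta_1\wedge\delta_2).$$

If there is a model, induction over the computation tree shows that the machine accepts. Conversely, if it accepts, take one class per word, and let $F$ mark the reachable configurations that lead to acceptance. Alternating $(K{+}\ell)$-exponential space equals $(K{+}\ell{+}1)$-ExpTime [4], which gives the bound.

**Nondeterministic bound.** We use the standard simulation of machines by Wang tiles [7]. From a nondeterministic machine and an input $w$, one computes in polynomial time a tile set that tiles some white-bordered rectangle with at least two rows iff $w$ is accepted. An accepting run of length $t$ yields a rectangle of area $O((t+|w|)^2)$.

Take a $K$-scale of length $M$. By Lemma 5, the whole model spells one word of length $M$. An automaton checks that this word lists at least two rows of tiles, followed by padding. It checks that each row is horizontally consistent with white ends, that the first row has a white bottom, and that the last has a white top. It also checks flags marking the first row, the last tile of each row, and the first tile of the second row. Call the last flag $\mathit{Mark}$, and its position $W$. Add
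$$\mathit{Up}(x,y)\to(Z(x)\wedge\mathit{Mark}(y))\vee\exists x'\big(S(x',x)\wedge\exists y'(S(y',y)\wedge\mathit{Up}(x',y'))\big).$$
By induction on $\nu(a)$, $\mathit{Up}(a,b)$ implies $\nu(b)=\nu(a)+W$.

Finally, for each $y$ carrying a tile outside the first row, require an $x$ with $\mathit{Up}(x,y)$ whose tile fits below that of $y$ and has the same end-of-row flag. All rows then have length $W$, so every model yields a tiled rectangle. Conversely, every tiled rectangle of area at most $M$ yields a finite model.

With $M>\mathfrak t(K+\ell+1,n)$, this proves $(K{+}\ell{+}1)$-NExpTime-hardness for $\mathrm{TGF}[K,O]$. If $K\in O$, replace each unguarded two-variable rule by three copies, guarded by $xE_Ky$, $x<_Ky$ and $y<_Kx$. The resulting sentence is in $\mathrm{GF}[K,O]$.

### 4.3 Lifting the Lower Bound to Trees

The tiling reduction needs only predicates $Z,T,S$ as in Definition 4, with $\nu$ onto $[0,M-1]$ in every model, and one finite exact model (with $E$ universal). For $n\ge2$, we now provide these over trees with $M\ge\mathrm{Ack}_n(n)$, using rules of size polynomial in $n$. Every pair is guarded by $x\preceq y$ or $y\preceq x$, so this proves the lower bound of Theorem 3.

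**Blocks.** For each $j\in[0,n]$ we partition $\mathbb N$ into intervals called *$j$-blocks*. The $0$-blocks are the singletons. For $j\ge1$, the first $j$-block is $\{0,1\}$. Every later $j$-block $\beta$, with predecessor $\beta^-$, is the union of the next $|\beta^-|$ many $(j{-}1)$-blocks, called its *parts*.

Match the parts of $\beta$ in order with the members of $\beta^-$, and write $\beta[i]$ for the part matched with $i$. Put $p_j(a)=i$ for $a\in\beta[i]$. Thus $p_j(a)$ is defined for all $a\ge2$, and lies in the $j$-block just before that of $a$.

Let $f_j(r)$ be the size of the $j$-block with index $r$, counting from $0$. These functions are non-decreasing, with $f_2(r)=2^{r+1}$ and $f_{j+1}(r+1)\ge f_j(f_{j+1}(r))$. Hence $f_j\ge\mathrm{Ack}_j$ for $j\ge2$. Let $[0,M-1]$ be the union of the first $n+1$ many $n$-blocks, so that $M\ge\mathrm{Ack}_n(n)$. We consider only numbers below $M$.

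**Intended model.** The trees for $0$ and $1$ are leaves. The tree for $a\ge2$ has a root of value $a$ with $n$ children. The $j$th child is the root of a tree for $p_j(a)$. It satisfies a unary predicate $R_j$, and its cone has label $j$. Take one tree for each $a<M$, mark these roots by $\mathit{Root}$, and put one element at each node. Join the trees under an extra node that holds no element.

The predicates $N_0,N_1$ mark the values $0,1$, and $C_c$ marks the $n$-block with index $c\in[n]$. Write $C_0$ for $N_0\vee N_1$. The atoms $Q_j(x,y)$, $S_j(x,y)$ and $\mathit{Lt}_j(x,y)$ say that the $j$-block of $x$ equals, immediately precedes, or precedes that of $y$.

**Rules.** Each element satisfies exactly one of $N_0,N_1,C_1,\dots,C_n$. If $j=n$, or if $y$ satisfies $C_0$, the intended meanings of $Q_j(x,y)$ and $S_j(x,y)$ are Boolean combinations of these predicates. We add *base rules* making the atoms imply those combinations.

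For $j\in[n]$ and a binary predicate $V$, abbreviate
$$\begin{aligned}\mathrm{ptr}_j(x,z)&:=x\lhd_jz\wedge R_j(z)\wedge S_j(z,x),\\ \langle j\rangle V(x,y)&:=\exists x'\big(\mathrm{ptr}_j(x,x')\wedge\exists y'(\mathrm{ptr}_j(y,y')\wedge V(x',y'))\big),\\ \mathrm{first}_j(x)&:=\exists z\big(\mathrm{ptr}_j(x,z)\wedge(N_0(z)\vee\exists w\,(S_0(w,z)\wedge S_j(w,z)))\big),\\ \mathrm{last}_j(x)&:=\lambda_j(x)\vee\big(\neg C_0(x)\wedge\exists z\,(\mathrm{ptr}_j(x,z)\wedge\exists w\,(S_0(z,w)\wedge Q_j(w,x)))\big),\end{aligned}$$
where $\lambda_1=N_1$, and $\lambda_j=C_0$ for $j>1$. The last two formulas are meant to place $x$ in the first or last part of its $j$-block. Let $\mathrm{meet}(x,y,z)$ be $z\sqsubseteq x\wedge z\sqsubseteq y\wedge H(x,y,z)$. For $j\in[n]$, add
$$C_0(x)\vee\exists z\,\mathrm{ptr}_j(x,z),\tag{5}$$
$$x\lhd_jy\vee(x\sqsubset y\wedge R_j(y))\to\mathit{Lt}_j(y,x),\tag{6}$$
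$$x\sqsubseteq y\wedge y\sqsubseteq x\to Q_0(x,y),\qquad x\sqsubset y\to\neg\mathit{Root}(y),\tag{7}$$
$$\exists z\Big[\big(\mathrm{meet}(x,y,z)\wedge\neg(z\lhd_jx\wedge z\lhd_jy)\big)\vee\big(\mathit{Root}(z)\wedge z\sqsubseteq x\wedge z\not\sqsubseteq y\big)\Big],\tag{8}$$
$$\mathit{Lt}_j(x,y)\to S_j(x,y)\vee\exists z\,(S_j(z,y)\wedge\mathit{Lt}_j(x,z)),\tag{9}$$
$$Q_{j-1}(x,y)\wedge\neg C_0(y)\to Q_j(x,y)\wedge\langle j\rangle Q_0(x,y),\tag{10}$$
$$\begin{aligned}S_{j-1}(x,y)\wedge\neg C_0(y)\to{}&\big(Q_j(x,y)\wedge\langle j\rangle S_0(x,y)\big)\\&\vee\big(S_j(x,y)\wedge\mathrm{last}_j(x)\wedge\mathrm{first}_j(y)\big).\end{aligned}\tag{11}$$

The intended model satisfies these rules. For (6), note that values decrease towards the leaves, and that a $j$th child lies in an earlier $j$-block than its parent. Rules (10) and (11) restate the definition of $p_j$.

**Arbitrary models.** Fix a model of the rules. We assign a set of elements $X_\beta$ to each block $\beta$. For $n$-blocks and for blocks within $\{0,1\}$, use the predicates $C_c,N_0,N_1$. For the parts of a later $j$-block $\beta$, define recursively
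$$X_{\beta[i]}=\{a\in X_\beta\mid\mathrm{ptr}_j(a,b)\text{ for some }b\in X_{\{i\}}\}.$$
Elements of $X_{\{i\}}$ are said to have value $i$.

**Claim 10.** *Let $\beta$ be a $j$-block.*

- (a) *$X_\beta$ is disjoint from the sets of all earlier $j$-blocks.*
- (b) *Let $b\in X_\beta$. Then $Q_j(a,b)$ implies $a\in X_\beta$, and $S_j(a,b)$ implies that $\beta^-$ exists and $a\in X_{\beta^-}$.*
- (c) *If $j\ge1$, then $X_\beta$ is the union of the sets of the $(j{-}1)$-blocks in $\beta$.*

*Proof.* The base rules give (a) and (b) for $n$-blocks, and everything for blocks within $\{0,1\}$. Process the other blocks of positive level in the order of their least members, higher levels first. At a $j$-block $\beta$, we prove (c) for $\beta$, and (a) and (b) for its parts.

At this stage we know (a) and (b) for $\beta$, and everything for blocks entirely to its left. In particular, elements of those blocks have unique values. By (9) and induction, if $b$ belongs to the set of a $j$-block $\gamma\le\beta$ and $\mathit{Lt}_j(a,b)$ holds, then $a$ belongs to the set of a $j$-block before $\gamma$.

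*Existence.* Let $a\in X_\beta$. Rule (5) gives some $b$ with $\mathrm{ptr}_j(a,b)$. Every such $b$ lies in $X_{\beta^-}$, and so has a value in $\beta^-$. This proves (c).

*Uniqueness.* Let $\mathrm{ptr}_j(a,b)$ and $\mathrm{ptr}_j(a,b')$, and apply (8) to $b,b'$. By (7), a $\mathit{Root}$-ancestor of $b$ is an ancestor of $a$, and hence of $b'$. So the witness is an element $u$ at the meet of $b$ and $b'$. It is not at the node of $a$, because $a\lhd_jb$ and $a\lhd_jb'$. Thus $a\sqsubset u\sqsubseteq b$, and therefore $a\lhd_ju$.

By (6), $u$ belongs to a $j$-block before $\beta$. If $u\sqsubset b$, then (6) puts $b$ in a $j$-block before $\beta^-$, contradicting (a). The same holds for $b'$. So $b$ and $b'$ share a node, and by (7) they have the same value. This proves (a) for the parts.

*Relations.* Let $b\in X_{\beta[i]}$, so that every $b'$ with $\mathrm{ptr}_j(b,b')$ has value $i$. If $Q_{j-1}(a,b)$, then by (10) $a$ lies in $X_\beta$ and points to an element of value $i$. Hence $a\in X_{\beta[i]}$.

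Now let $S_{j-1}(a,b)$. Under the first disjunct of (11), $a$ lies in $X_\beta$ and points to an element of value $i-1$. Hence $i-1\in\beta^-$ and $a\in X_{\beta[i-1]}$.

Under the second disjunct, $a\in X_{\beta^-}$. The formula $\mathrm{first}_j(b)$ shows that $i=0$ or $i-1\notin\beta^-$, so $\beta[i]$ is the first part of $\beta$. It remains to see that $a$ belongs to the last part of $\beta^-$. If $\beta^-=\{0,1\}$, this follows from $\lambda_j(a)$. Otherwise, the witness $w$ of $\mathrm{last}_j(a)$ has its value in $\beta^-$. The witness $z$ has the preceding value, which lies in the $j$-block before $\beta^-$. So $a$ points to the last member of that block, as required. ∎

Every element therefore has a unique value. Take $Z:=N_0$ and $S:=S_0$. Add $T(x)\to C_n(x)\wedge\bigwedge_j\mathrm{last}_j(x)$, and the rules (1) with $E$ universal. By the last paragraph of the proof, $T$ implies the value $M-1$. The intended model, with $T$ marking this value, is finite and exact. This completes the construction.

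## 5 Upper Bounds

### 5.1 Normal Form and Satisfiability Criterion

Let $\varphi\in\mathrm{TGF}[\mathcal D]$. By the usual polynomial renaming of subformulas [12, 14], we may assume that $\varphi$ is a conjunction of sentences
$$\forall\bar x\,\big(\gamma(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y)\big).\tag{12}$$
Here $\psi$ is quantifier-free, and either tuple may be empty. The premise $\gamma$ is either a guard with variables exactly $\bar x$, or $\top$ with $|\bar x|\le2$. For GF, the latter case has $|\bar x|\le1$. The renaming adds only free predicates, preserves satisfiability over each domain, and needs no extra variables. Let $m\ge3$ bound the number of variables in a conjunct, and let $\mathrm{Cons}$ be the set of constants.

**Types.** A *$k$-atom* results from an atom of $\varphi$ by substituting members of $\{x_1,\dots,x_k\}\cup\mathrm{Cons}$ for its variables. A *$k$-type* is a set of $k$-atoms, read as the true ones. Every tuple $\bar a$ of a structure has a type $\mathrm{tp}(\bar a)$, even if it has repetitions or contains constants. A *reduct* of a type is the type it induces on a list of distinct variables, possibly empty.

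There are at most $2^{|\varphi|(k+|\mathrm{Cons}|)^m}$ many $k$-types for $k\ge1$. So the set $\boldsymbol\alpha$ of $1$-types has doubly exponential size. Its size is singly exponential if $\mathrm{Cons}=\emptyset$ or $m$ is fixed.

**Frames.** A *frame* is a countable $\mathfrak D\in\mathcal D$ whose points are coloured by subsets of $\boldsymbol\alpha\cup\mathrm{Cons}$, with each constant occurring at exactly one point. In the *frame of a model* $(\mathfrak A,v)$, the colour of $d$ lists the $1$-types and constants found in $v^{-1}(d)$. Embeddings and automorphisms always preserve colours.

In the *local case*, that of $\mathrm{GF}[K,O]$ with $K\notin O$, the *components* of a frame are its $E_K$-classes. In all other cases, the whole frame is the only component.

A *mosaic* is a pair $(\tau,\bar d)$ of a $k$-type and a $k$-tuple of points, with $k\le m$. We require that $\tau$ agree with $\bar d$ and the points of the constants on all distinguished $k$-atoms. We also require that the $1$-type of each $x_i$ belong to the colour of $d_i$. Reducts of mosaics are taken in both coordinates.

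A *certificate* is a set $\Omega$ of mosaics with a common $0$-type that contains a unary mosaic and satisfies the following conditions.

- **(C1)** $\Omega$ is closed under reducts.
- **(C2)** Let $(\tau,\bar d)\in\Omega$ have arity $k$. Take a conjunct (12) and a map $f\colon\bar x\to\{x_1,\dots,x_k\}\cup\mathrm{Cons}$ whose image contains every $x_i$ and which makes $\gamma$ true in $\tau$. Then some $(\tau',\bar d\bar e)\in\Omega$ with $|\bar e|=|\bar y|$ extends $(\tau,\bar d)$ and makes $\psi$ true under $f$ and $y_i\mapsto x_{k+i}$.
- **(C3)** Suppose that $\Omega$ has a unary mosaic at $d$. Let $e,e'$ be points of the component of $d$, and let $\alpha,\alpha'$ be $1$-types in their respective colours. Then some binary mosaic of $\Omega$ has the reducts $(\alpha,e)$ and $(\alpha',e')$, in this order.

**Lemma 11.** *If some frame $\mathfrak D$ has a certificate, then $\varphi$ has a model with values in $\mathfrak D$.*

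*Proof.* We build a domain consisting of $\mathrm{Cons}$ and of *unnamed* elements. Some tuples of distinct unnamed elements are *declared*, that is, assigned a mosaic from $\Omega$. When a tuple is declared, so are its subtuples in all orders, with the corresponding reducts. The value $v(b)$ of an unnamed element is the point of its unary mosaic. The value of a constant is its point in the frame.

Start with one element and any unary mosaic. Perform the following steps fairly.

- For a declared tuple $\bar b$ and an instance of (C2), add fresh elements $\bar b'$, and declare $\bar b\bar b'$ with the extension provided.
- For an undeclared pair of distinct unnamed elements with values in one component, declare it using (C3).

Neither step conflicts with earlier declarations. In the first, the only subtuples already declared are those of $\bar b$. In the second, they are the singletons and the empty tuple.

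In the limit, pull the distinguished relations back along $v$. Make a free atom true iff its unnamed elements form a declared tuple whose type contains it. Every declared tuple then realises its assigned type.

Consider an assignment satisfying a premise $\gamma$. Its unnamed elements form a declared tuple. For a free guard this holds by definition. Otherwise there are at most two of them, and their values lie in one component. In the local case this is because all distinguished relations are contained in $E_K$. The first step has therefore supplied the required witnesses. ∎

**Lemma 12.** *Let $\mathfrak D$ be the frame of a model $(\mathfrak A,v)$ of $\varphi$, and let $\mathcal E$ be a non-empty set of embeddings of $\mathfrak D$ into a frame $\mathfrak D'$. Suppose that any two points of a component met by a member of $\mathcal E$ lie in the image of a single member of $\mathcal E$. Then*
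$$\Omega_{\mathcal E}=\{(\mathrm{tp}(\bar a),h(v(\bar a)))\mid h\in\mathcal E,\ \bar a\in A^{\le m}\}$$
*is a certificate over $\mathfrak D'$.*

*Proof.* For (C1) and (C2), keep $h$ fixed and use subtuples and witnesses in $\mathfrak A$. For (C3), choose $h$ with $e,e'$ in its image. Since $h$ preserves colours, there are elements $a,a'$ of types $\alpha,\alpha'$ with $h(v(a))=e$ and $h(v(a'))=e'$. Use $\mathrm{tp}(a,a')$. ∎

We say that a coloured structure $\mathfrak D$ *covers* $\mathfrak D'$ if any two points of $\mathfrak D'$, equal or not, lie in the image of one embedding $\mathfrak D\to\mathfrak D'$. If a constant occurs at exactly one point of $\mathfrak D$, then the same holds in $\mathfrak D'$. So every member of $\mathcal D$ covered by the frame of a model is a frame with a certificate.

### 5.2 Small-Template Property

We return to $\mathrm{TGF}[K,O]$. For a finite non-empty set $U$, the *shuffle* $U^\eta$ is $\mathbb Q$ coloured by $U$ so that every colour is dense. Every finite partial embedding of a countable $U$-coloured linear order into $U^\eta$ extends to an embedding. A *segment* is a single coloured point or a shuffle.

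**Lemma 13.** *A non-empty countable linear order $L$ with $s$ colours covers a concatenation of at most $2^s-1$ segments.*

*Proof.* We use induction on $s$. Let $U$ be the set of colours occurring in $L$, and call a subset *full* if all of them occur in it.

If $L$ splits into two full intervals, then it covers $U^\eta$. Indeed, given $e<e'$ in $U^\eta$, choose points of the same colours in the left and right intervals. Map them to $e,e'$, and extend.

Otherwise, let $L_1$ be the set of $x$ such that $(-\infty,x]$ is not full. Let $L_3$ be the set of $x\notin L_1$ such that $[x,\infty)$ is not full, and let $L_2$ be the remaining interval. Since $U$ is finite, each of $L_1$ and $L_3$ misses a colour. Two points of $L_2$ would give a split into full intervals, so $|L_2|\le1$.

Apply the induction hypothesis to $L_1$ and $L_3$, omitting empty parts. Covering is preserved by concatenation, because the parts can be embedded independently. The number of segments is at most $2(2^{s-1}-1)+1$. ∎

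**Templates.** A *$1$-template* is a colour. It denotes a single point of that colour. A *$(k{+}1)$-template* $t$ is a non-empty finite sequence of segments coloured by $k$-templates. To obtain its structure $\llbracket t\rrbracket$, concatenate the segments into a linear order of *indices*. Replace each index of colour $u$ by a copy of $\llbracket u\rrbracket$. These copies are the $E_k$-classes, and together they form one $E_{k+1}$-class. If $k\in O$, the order of the indices gives $<_k$.

We define sets $\mathcal T_k$ of *small* templates, and put $s_k=|\mathcal T_k|$. All $1$-templates are small. A small $(k{+}1)$-template uses colours from $\mathcal T_k$ and has

- fewer than $2^{s_k}$ segments, if $k\in O$;
- at most $s_k$ segments, each with a single colour, if $k\notin O$.

**Lemma 14.** *For $k\in[K+1]$, every $E_k$-class $C$ of a frame covers $\llbracket t_C\rrbracket$ for some $t_C\in\mathcal T_k$.*

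*Proof.* The case $k=1$ is trivial. Let $C$ be an $E_{k+1}$-class. Let $L$ be the set of its $E_k$-classes $B$, each coloured by $t_B$.

If $k\in O$, obtain $t_C$ from Lemma 13 applied to $L$. If $k\notin O$, take a single point for each colour occurring once in $L$, and a one-colour shuffle for each colour occurring more often. In both cases $L$ covers the set of indices of $t_C$, with the order ignored when $k\notin O$.

Given two points of $\llbracket t_C\rrbracket$, embed $L$ so that both their indices are in the image. Then embed each $B$ into the corresponding copy of $\llbracket t_B\rrbracket$. A copy contains at most two of the given points, so by induction we can include them in the image. ∎

A point of $\llbracket t\rrbracket$ is specified by one index at each level. Its *address* records the segment and the colour of each of these indices. Two tuples are *similar* if they have the same addresses and satisfy the same distinguished atoms. Let $\llbracket t\rrbracket_m$ be a finite substructure obtained by replacing every shuffle $U^\eta$, at every level, by $m$ repetitions of a list of $U$.

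**Lemma 15.** *Similar tuples of $\llbracket t\rrbracket$ are related by an address-preserving automorphism. Every tuple of length at most $m$ is similar to one in $\llbracket t\rrbracket_m$.*

*Proof.* We use induction on the level. Two similar tuples determine a finite partial bijection of the top-level indices. It preserves segments, colours and, at an ordered level, the order. By back-and-forth, it extends to a bijection with the same properties. Apply the induction hypothesis inside each copy.

The second claim follows in the same way, since every word of length at most $m$ over $U$ is a subword of $m$ repetitions of a list of $U$. ∎

### 5.3 Decision Procedure

**Testing one template.** Let $t$ be a $(K{+}1)$-template. Whether $\llbracket t\rrbracket$ is a frame can be read off $\llbracket t\rrbracket_m$. Suppose that it is, and fix a $0$-type $\pi$.

Conditions (C1)–(C3) are preserved by unions. So there is a greatest set of mosaics with $0$-type $\pi$ that satisfies them, and this set is invariant under automorphisms. A certificate with $0$-type $\pi$ exists iff this set contains a unary mosaic.

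Call two mosaics similar if they have the same type and similar tuples. We compute the greatest set by starting with all similarity classes of $0$-type $\pi$ and repeatedly deleting classes that violate a condition. Each condition involves at most $m$ points at a time, so by Lemma 15 it can be tested on representatives. For example, an instance of (C2) holds at a mosaic iff some remaining class of suitable extensions has its reduct in the class of that mosaic. The time is polynomial in the number of types and in $|\llbracket t\rrbracket_m|^m$.

**Sizes.** We have $s_1=2^{|\boldsymbol\alpha|+|\mathrm{Cons}|}$, and
$$s_{k+1}\le(2s_k+1)^{s_k}\ \text{ for }k\notin O,\qquad s_{k+1}\le(s_k+2^{s_k})^{2^{s_k}}\ \text{ for }k\in O.$$
For small $t$, level $k$ multiplies the size of $\llbracket t\rrbracket_m$ by at most $ms_k$ if $k\notin O$, and by at most $ms_k2^{s_k}$ if $k\in O$. Thus $|\llbracket t\rrbracket_m|$ is $(K{+}\ell)$-exponential in $|\boldsymbol\alpha|+|\varphi|$. If $K\notin O$, so is $s_K$.

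The test, over all $\pi$, therefore takes $(K{+}\ell{+}2)$-exponential time in $|\varphi|$. It takes $(K{+}\ell{+}1)$-exponential time if there are no constants or $m$ is fixed.

**Nondeterministic procedure.** Outside the local case, guess $t\in\mathcal T_{K+1}$ and test it. The procedure is sound by Lemma 11, and complete by Lemmas 12 and 14.

**Deterministic procedure.** In the local case, enumerate all lists of at most $|\mathrm{Cons}|$ members of $\mathcal T_K$. For each list, test the template consisting of

- one single-point segment for each member of the list, and
- a shuffle $\{u\}^\eta$ for *every* $u\in\mathcal T_K$ in whose colours no constant occurs.

There are at most $(s_K+1)^{|\mathrm{Cons}|}$ lists, so the time bounds are unchanged. Soundness is again Lemma 11.

For completeness, take the frame of a model. List the templates $t_C$ of its $E_K$-classes $C$ that contain constants. Let $\mathcal E$ consist of the embeddings that send every $E_K$-class $C$ into a copy of $\llbracket t_C\rrbracket$. There are enough copies, so $\mathcal E\ne\emptyset$. Suppose that $h\in\mathcal E$ sends $C$ into some component. By Lemma 14, we can change $h$ on $C$ so as to reach any two given points of that component. Hence Lemma 12 applies.

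When $K$ is part of the input, the same estimates give a tower of height $O(K)$. Tower-hardness holds already for $O=\emptyset$ [8]. This proves Theorem 1.

### 5.4 Finite Satisfiability

Unordered levels of a finite model can be ordered arbitrarily, so assume $O=[K]$. We use three known facts.

- **(F1)** GF [12] and equality-free TGF with constants [14] have the finite model property.
- **(F2)** Finite satisfiability for guarded fixpoint logic is decidable [2].
- **(F3)** Let $X$ be a well-quasi-order. Then $X^*$ is well-quasi-ordered by subword embedding (Higman's lemma). Each downward closed subset of $X^*$ is a finite union of finite products of factors $Y\cup\{\varepsilon\}$ and $Y^*$, with $Y\subseteq X$ downward closed [13, 11].

**Lemma 16.** *The sentence $\varphi$ has a finite model iff some finite frame has a certificate.*

*Proof.* For one direction, apply Lemma 12 to the identity embedding. For the other, Lemma 11 gives a model with values in a finite frame. Name its points by fresh unary predicates. Add TGF-axioms saying that these predicates partition the domain and determine the distinguished relations as in the frame. Regard all symbols as free, and apply (F1). ∎

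A *marked frame* is a frame with two points $e_1,e_2$, possibly equal, singled out by extra marks in their colours. A $2$-type $\tau$ *survives* in it if $(\tau,(e_1,e_2))$ belongs to a set of mosaics satisfying (C1) and (C2). We may assume that all these mosaics have the $0$-type of $\tau$. Survival is preserved by embeddings. Taking unions, we see that a frame has no certificate iff the following holds.

> $(*)$ Either no colour contains a $1$-type, or for each $0$-type $\pi$ there are points $e_1,e_2$ and $1$-types $\alpha_1,\alpha_2$ in their colours such that every $\tau$ with reducts $\pi,\alpha_1,\alpha_2$ fails to survive when $e_1,e_2$ are marked.

Call a $(K{+}1)$-template $t$, not necessarily small, *$\tau$-barren* if $\llbracket t\rrbracket$ is a marked frame and $\tau$ survives in none of its finite marked subframes.

**Lemma 17.** *It is decidable whether $t$ is $\tau$-barren.*

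*Proof.* We may assume that $\llbracket t\rrbracket$ is a marked frame and that $(\tau,(e_1,e_2))$ is a mosaic. Introduce a predicate $\Pi_o$ for each similarity class $o$ of mosaics. Write a GF-sentence stating that:

1. some pair satisfies the predicate of $(\tau,(e_1,e_2))$;
2. subtuples of a $\Pi_o$-tuple satisfy the predicates of the corresponding reducts;
3. for each instance of (C2) at $o$, every $\Pi_o$-tuple extends to a $\Pi_{o'}$-tuple, for some class $o'$ of suitable extensions;
4. no element satisfies two unary predicates.

Call $(a,b)$ a *$k$-edge* if $\Pi_o(a,b)$ holds for a class $o$ whose points are related by $E_k$ or by $<_k$. In the latter case the edge is *strict*. Add the condition that:

5. for each $k$, no path of $k$-edges has infinitely many strict edges.

This is expressed in guarded fixpoint logic by requiring $\mu X.\nu Y.(\Box_{\text{strict}}X\wedge\Box_{\text{non-strict}}Y)$ everywhere. By (F2), it suffices to show that the sentence has a finite model iff $t$ is not $\tau$-barren.

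Suppose that $\tau$ survives in a finite subframe, through a set $\Omega$. Write conditions 1–4 with one predicate for each individual mosaic of $\Omega$. This sentence is satisfiable: start from $(\tau,(e_1,e_2))$ and perform the witness steps of Lemma 11. By (F1) it has a finite model. Merge the predicates of similar mosaics. Each endpoint of an edge determines a unique point of the subframe. The $E_k$-class of this point never decreases along $k$-edges, and increases along strict ones. So condition 5 holds.

Conversely, take a finite model. Let $r_k(a)$ be the largest number of strict edges on a path of $k$-edges ending in $a$. It is finite by condition 5. In each shuffle, fix one rational of each colour in every interval $(r,r+1)$ with $r\in\mathbb N$. Send each element $a$ satisfying a unary predicate to a point with the address which that predicate prescribes. Where the level-$k$ segment is a shuffle, use the fixed rational of the prescribed colour in $(r_k(a),r_k(a)+1)$.

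We check that every $\Pi_o$-tuple is sent to a tuple of class $o$. By condition 2, it suffices to consider pairs $(a,b)$. If $o$ prescribes $E_j$, then there are $i$-edges in both directions for all $i\ge j$. So the chosen indices agree at these levels. If $o$ prescribes $<_k$, then the indices agree above level $k$. At level $k$, either the segments are different and correctly ordered, or they are the same shuffle and $r_k(a)<r_k(b)$.

The images thus form a finite set of mosaics that satisfies (C1) and (C2) and contains $(\tau,(e_1,e_2))$. Their points and those of the constants form the required subframe. ∎

**Proof of Theorem 2.** The *age* of a structure is the class of finite structures that embed in it. Finite coloured hierarchies are $K$-fold nested words, and embedding is the iterated subword order.

By (F3) and induction on the level, every class of them that is closed under substructures is a finite union of ages of templates. Indeed, by induction each set $Y$ in (F3) is the union of the ages of a finite set $U$ of templates. A factor $Y^*$ becomes $U^\eta$, and a factor $Y\cup\{\varepsilon\}$ becomes a choice of one single-point segment. Factors with $Y=\emptyset$ are dropped.

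Apply this to the substructures of those finite marked frames in which $\tau$ fails to survive. Keep the templates that contain all constants and both marks. They are $\tau$-barren, because survival is preserved by embeddings. We obtain a finite set $\mathcal S_\tau$ of $\tau$-barren templates such that $\tau$ fails to survive in a finite marked frame iff that frame embeds in $\llbracket t\rrbracket$ for some $t\in\mathcal S_\tau$.

Now use Lemma 17 to enumerate all families $(\mathcal S_\tau)_\tau$ of finite sets of $\tau$-barren templates. For each family, test whether all finite frames satisfy $(*)$ with "fails to survive" replaced by the embedding condition above. By Lemma 16, a successful test shows that $\varphi$ has no finite model. If $\varphi$ has no finite model, the family constructed above passes the test.

The test is effective. Write a finite frame as the word of its points, recording at which level neighbouring points separate. It embeds in $\llbracket t\rrbracket$ iff its points can be assigned addresses of the right colours so that the following holds whenever $x<_ky$. The addresses agree above level $k$, and the level-$k$ segment of $x$ precedes that of $y$ or is the same shuffle. This condition is monadic second-order, and that logic is decidable on finite words.

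Finite unsatisfiability is thus recursively enumerable. So is finite satisfiability. ∎

### 5.5 Unbounded Depth

**Proposition 18.** *Satisfiability for equality-free $\mathrm{TGF}[\mathcal D]$ is decidable whenever the data class $\mathcal D$ has the following properties.*

- **(T1)** *It is axiomatised by a universal sentence, and its finitely generated members are finite.*
- **(T2)** *For every finite set of colours, its finite coloured members contain no infinite antichain under embedding.*
- **(T3)** *Satisfiability over $\mathcal D$ is decidable for first-order sentences with additional unary predicates.*

The next lemma replaces Lemma 14. Obtaining an $\omega$-categorical structure from a well-quasi-ordered age is an idea of Pouzet [18]. We give a direct proof that includes the covering property.

**Lemma 19.** *Assume (T1) and (T2). Every frame $\mathfrak D$ covers a frame $\mathfrak D'$ whose automorphism group has, for each $k$, finitely many orbits on $k$-tuples, all first-order definable.*

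*Proof.* A *pattern* is a finite structure that embeds in $\mathfrak D$, together with a tuple of its points. Write $p\le q$ if some embedding of $p$ into $q$ preserves the tuple. Patterns are *compatible* if they have a common upper bound. A pattern is *prime* if any two of its upper bounds are compatible. Upper bounds of primes are prime.

Tuples can be coded by colours. So by (T2), there is no infinite family of pairwise incompatible patterns of one arity. It follows that every pattern $p_0$ has a prime upper bound. Otherwise we could repeatedly choose incompatible $p_{i+1},q_i\ge p_i$, and the $q_i$ would form such a family.

*Construction.* Build a chain $\mathfrak F_0\subseteq\mathfrak F_1\subseteq\cdots$ in the age of $\mathfrak D$, treating fairly every tuple $\bar a$ and every pattern $q$ of its arity. If the current pattern $(\mathfrak F_i,\bar a)$ is compatible with $q$, pass to a common upper bound. In any case, then pass to a prime upper bound.

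The union $\mathfrak D'$ lies in $\mathcal D$ by (T1). Any two patterns of arity $0$ are compatible, so $\mathfrak D'$ has the same age as $\mathfrak D$. For every $\bar a$, the pattern $(\mathfrak F_i,\bar a)$ is eventually prime. Moreover,
$$\text{if }p\text{ is prime},\ p\le(\mathfrak D',\bar a)\text{ and }p\le q,\text{ then }q\le(\mathfrak D',\bar a).\tag{13}$$
Indeed, such a $q$ is compatible with every $(\mathfrak F_i,\bar a)$.

*Orbits.* Suppose that one prime $p$ lies below both $(\mathfrak D',\bar a)$ and $(\mathfrak D',\bar b)$. Given a point $c$, choose $i$ such that $(\mathfrak F_i,\bar ac)$ is prime and $p\le(\mathfrak F_i,\bar a)$. By (13), $(\mathfrak F_i,\bar a)$ embeds in $(\mathfrak D',\bar b)$. If $d$ is the image of $c$, then $\bar ac$ and $\bar bd$ again share a prime. By back-and-forth, an automorphism maps $\bar a$ to $\bar b$.

The orbit of $\bar a$ is therefore defined by the existential formula saying that $p$ embeds. By (13), primes chosen from different orbits are incompatible. Hence there are finitely many orbits of each arity.

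*Covering.* Write $\mathfrak D$ as the union of a chain of finite substructures. Each of them embeds in $\mathfrak D'$, in finitely many ways up to automorphisms of $\mathfrak D'$. König's lemma gives a coherent choice of these classes of embeddings. Adjusting by automorphisms, we obtain an embedding $h\colon\mathfrak D\to\mathfrak D'$.

Given $a,b\in D'$, choose a prime $(\mathfrak F_i,a,b)$ and an embedding $g\colon\mathfrak F_i\to\mathfrak D$. The pairs $(a,b)$ and $(hg(a),hg(b))$ share this prime. Composing $h$ with an automorphism therefore puts $a$ and $b$ in its image. ∎

*Proof of Proposition 18.* Models together with their value maps form a first-order class of two-sorted structures. So unsatisfiability is recursively enumerable.

For satisfiability, enumerate all families $(\varepsilon_\tau)$ of first-order formulas about frames, with one formula for each type of arity at most $m$. For each family, a first-order sentence says that the colouring forms a frame and that $\{(\tau,\bar d)\mid\varepsilon_\tau(\bar d)\}$ is a certificate. Test this sentence using (T3). If it is satisfiable, so is $\varphi$, by Lemma 11.

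Conversely, apply Lemma 19 to the frame $\mathfrak D$ of a model. Let $\mathcal E$ be the set of all embeddings $\mathfrak D\to\mathfrak D'$. The certificate $\Omega_{\mathcal E}$ of Lemma 12 is invariant under automorphisms. For each $\tau$, its tuples form a finite union of definable orbits. So some family passes the test. ∎

**Proof of Theorem 3.** It remains to verify (T1)–(T3) for ordered trees, uniformly in the number of labels. Property (T1) is immediate from the definition.

*Property (T2).* This is a variant of Kruskal's theorem, and the proof of Nash-Williams [17] applies. Suppose there is an infinite sequence of finite coloured trees, none of which embeds in a later one. Choose such a sequence with each tree successively as small as possible. By minimality, the subtrees at the children of its roots are well-quasi-ordered. They remain so when paired with the label sets of their cones.

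By Higman's lemma, some tree has the same root colour as a later tree, and its list of labelled subtrees embeds in the list of the later tree. Mapping root to root gives an embedding, a contradiction.

*Property (T3).* We decompose trees into chains, as Courcelle does [5], and use Rabin's theorem that the monadic second-order theory of the full ternary tree is decidable [19].

Let $\mathfrak U$ consist of the rational sequences $(q_0,r_1,q_1,\dots,r_k,q_k)$ with all $r_i\ne0$. The descendants of a node $(w,q)$ are the sequences beginning with $(w,q')$ for some $q'\ge q$. At this node there is a cone numbered $r$ for each $r\neq0$, consisting of the sequences beginning with $(w,q,r)$. The sequences beginning with $(w,q')$ for $q'>q$ form the cone numbered $0$. Ordering the cones by their numbers makes $\mathfrak U$ an ordered tree.

Every countable ordered tree embeds in $\mathfrak U$. Enumerate its nodes, choose a maximal chain $L$ through the first one, and embed $L$ in $\mathbb Q$. A node $x\notin L$ has a greatest ancestor in $L$, namely its meet with any member of $L$ incomparable with it. So $x$ lies in a cone that is attached to $L$ and disjoint from it. At each node of $L$, number the cones by rationals in order, giving $0$ to the cone that meets $L$. Continue recursively in each cone disjoint from $L$, always starting with its first node. Every node is placed after finitely many rounds.

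Identify $\mathbb Q$ with $\{0,1\}^*$, ordered by $u0w<u<u1w'$, so that $0$ is the empty word. Write sequences as words over $\{0,1,\#\}$. The definitions of ancestors, cones and order in $\mathfrak U$ only compare two entries after a common prefix, or compare an entry with $0$. They are therefore monadic second-order definable in the ternary tree, and so are meets. Represent the cone numbered $r$ at $(w,q)$ by the word for $(w,q,r)$ if $r\ne0$, and by the word for $(w,q)$ otherwise. Cone labels then become sets of words.

A first-order sentence is satisfiable over coloured ordered trees iff it holds in some non-empty, meet-closed subset of $\mathfrak U$ with some colours and labels. This is a monadic second-order statement about the ternary tree, so it is decidable. ∎

## 6 Related Work

**Guarded fragments.** Our certificates combine the labelled types of [8] with the mosaic method for TGF [14]. They attach types to points of a data structure, which allows that structure to be replaced. The duplication of witnesses in Lemma 11 depends on the absence of equality, as do the constructions in those papers.

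**Two-variable logic.** Finite satisfiability for two-variable logic with nested total preorders is NExpTime-complete, even with equality [10]. By Theorem 2, three guarded variables make the problem $(2K{+}1)$-NExpTime-hard for $K$ preorders.

**Orders and concrete domains.** Shuffles are a classical tool for linear orders [15]. Reasoning over a fixed, highly symmetric data domain is familiar from description logics [16]. Here the coloured domain depends on the sentence, and the task is to bound or to find its description. Bounding the number of strict edges on paths, as in Lemma 17, is used for integer constraints in [3]. The search through unions of templates in Section 5.4 follows the ideal approach to well-quasi-orders [11].

**Other logics.** Fiuk [9] proves that Maslov's class $\overline{\mathrm K}$ with one equivalence relation is 2-NExpTime-complete. Elad and Shoham [6] use finitely described infinite models to decide other fragments over total and prefix orders.

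## 7 Concluding Remarks

**Ternary guards.** The restriction on $H$ in Theorem 3 is necessary. If all elements share a node, then $H$ holds of every triple. Allowing it as a guard would capture equality-free three-variable logic, which is undecidable.

**Remaining questions.** Our proofs give no complexity upper bounds for Theorems 2 and 3. We also leave open finite satisfiability for $\mathrm{TGF}[\mathrm{Tree}]$, and its satisfiability problem over well-founded trees.
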